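\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\hP}{\widehat{\mathbb{P}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Par}{Par}

\title[Uniqueness and Multiplicity with Irreversible Investment]{Stationary Mean-Field Equilibria of Irreversible Investment with Quadratic Costs: Uniqueness Holds up to Three Regimes and Can Fail with Four}
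\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the stationary mean-field model of irreversible investment of A\"id, Basei and Ferrari, in which capacity has geometric dynamics, operating costs are quadratic and investment costs are proportional. We allow any finite number $N\geq2$ of regimes and any continuous nonincreasing inverse demand functions, and we give a necessary and sufficient condition for an equilibrium to exist. Every equilibrium is of barrier type, and firm size has a Pareto tail with exponent larger than one. With two or three regimes there is at most one equilibrium. With four or more this is no longer true. For $N\geq4$ and inverse demands $\varphi_i+\zeta_iQ^{-\alpha_i}$ whose floors $\varphi_i$ exceed the user cost of capital, there is at most one equilibrium for all values of the other parameters if and only if $\alpha_i\alpha_j\leq1$ for all $i\neq j$.
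\end{abstract}

\maketitle

\noindent\textbf{Keywords}: stationary mean-field equilibrium; irreversible investment; regime switching; uniqueness; multiple equilibria.

\smallskip
\noindent\textbf{MSC2020 subject classification}: 49N80, 91A16, 93E20, 60J28.

\section{Introduction}

We ask when the long-run state of a competitive industry with irreversible investment is determined by its fundamentals. The framework is that of \cite{ABF}. A continuum of firms hold capacity, which depreciates and receives Gaussian shocks. A Markov chain describes the regime of the economy. The price in each regime is a decreasing function of the stationary aggregate production in that regime, and firms maximize discounted profits at those prices. An equilibrium is thus a fixed point with one coordinate per regime.

The main theorem of \cite{ABF} states that there is exactly one equilibrium when there are two regimes, inverse demand is of power type with exponent below one, the discount rate exceeds twice the largest squared volatility, and a certain tail exponent exceeds one. Here we treat any number of regimes and general inverse demand, and we find how far uniqueness extends.

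\medskip
\noindent\textbf{Mathematical results.} We keep the geometric dynamics and the quadratic operating costs. There are $N\geq2$ regimes, and the inverse demand functions are continuous and nonincreasing. Theorems \ref{thm:main} and \ref{thm:sharp} contain three results.

First, an equilibrium exists if and only if two explicit conditions hold: a spectral bound on the discount rate, and the profitability of investment in an empty market. No condition on the tail exponent is needed, because that exponent always exceeds one.

Second, there is at most one equilibrium if $N\leq3$. The same holds for every $N$ if the price net of the user cost of capital is positive and has elasticity at most $\alpha_i$ in regime $i$, where $\alpha_i\alpha_j\leq1$ for all $i\neq j$.

Third, these two conditions are sharp. Whenever $N\geq4$ and $\alpha_i\alpha_j>1$ for some $i\neq j$, we construct an economy with power inverse demands of exponents $\alpha_1,\dots,\alpha_N$ that has at least two equilibria.

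The proofs take the investment barriers as the unknown. To a vector of barriers we associate the prices that make it optimal and the aggregate productions that it generates. Each of these two maps obeys a comparison principle. Applying the two principles in turn to a pair of distinct equilibria produces four regimes with four different sign patterns, which is impossible if $N\leq3$.

\medskip
\noindent\textbf{Economic results.} Two equilibria can never be ranked: each has the larger production in some regime. In our examples, multiplicity comes from a mismatch between discounted and long-run averages. The regime whose price motivates an investment is not the regime whose aggregate supply that investment mainly raises. Two such mismatches can form a self-confirming loop, although every demand curve slopes downward. Conclusions on determinacy drawn from a two-regime model therefore need not survive a finer description of the business cycle.

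\medskip
\noindent\textbf{Related literature.} The closest work is \cite{ABF}. All our comparisons refer to its arXiv version of May 2023; see Remark \ref{rem:compare}. Existence and uniqueness for stationary mean-field games of singular control are also studied by \cite{CDF}, by \cite{FT} under ambiguity, and by \cite{FLRS} with constrained controls. \cite{DFT} allow any finite number of regimes under an ergodic criterion, and \cite{ACF} solve a two-regime stationary mean-field control problem. In all of these the fixed point is scalar, so any two candidates are ordered. Monotonicity arguments for uniqueness in that situation are developed by \cite{LW}. \cite{Hofer} shows that Lasry--Lions monotonicity gives uniqueness for discounted stationary games with quadratic Hamiltonian on the torus. We know of no earlier uniqueness theorem for the present model with more than two regimes, and of no earlier example of multiplicity in it.

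Several of our tools are borrowed. The investment problem of a single firm under regime shifts goes back to \cite{GMM}. Our solution of it by first-order conditions and running suprema is the method of \cite{BEK} and \cite{RS}; see also \cite{Ferrari}, and \cite{HTZ} for a mean-field version. Time reversal and the first-passage chain are standard for reflected Markov-modulated Brownian motion \citep{Asmussen,Ivanovs}. Regime-dependent barriers are treated by \cite{DK}, and spectral formulas for Pareto exponents by \cite{BST}. Our comparison of aggregate productions was suggested by the max-plus decomposition of \cite{EKM}. Our price map is an M-function in the sense of \cite{Rheinboldt}, and the three-regime theorem is a nonlinear relative of the matrix-theoretic fact that a product of two nonsingular M-matrices of order at most three has positive principal minors. The use of homogeneity under an elasticity bound follows the idea of \cite{Thompson}.

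\medskip
\noindent\textbf{Structure of the paper.} The model and the two theorems are in Section \ref{sec:model}, and Section \ref{sec:econ} discusses their meaning. Both theorems are proved in Section \ref{sec:proof}, with the more technical arguments deferred to Appendix \ref{sec:app}.

\section{The Model and the Main Results}\label{sec:model}

Let $B$ be a Brownian motion and $\eps$ an independent irreducible Markov chain on $\{1,\dots,N\}$, $N\geq2$. The chain has generator $P$, exit rates $p_i:=-P_{ii}$ and stationary distribution $\pi$. The filtration is the usual augmentation of the one generated by $(B,\eps)$, and $\E_i$ denotes expectation given $\eps_0=i$. For vectors, inequalities, maxima and positive and negative parts are taken coordinatewise, and $|a|:=\max_i|a_i|$.

Fix positive constants $\rho$ (discount rate) and $\kappa$ (unit investment cost). For each regime fix positive constants $\delta_i$ (depreciation), $\sigma_i$ (volatility) and $c_i$ (operating cost). One unit of capacity installed at time zero has become
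\[
G_t:=\exp\Big(-\int_0^t\big(\delta_{\eps_s}+\tfrac12\sigma_{\eps_s}^2\big)ds+\int_0^t\sigma_{\eps_s}dB_s\Big)
\]
units at time $t$. An investment strategy is an adapted nondecreasing c\`adl\`ag process $I$ with $I_{0-}=0$. For initial capacity $x>0$ we set
\[
X^I_t:=xe^{I_t}G_t,\qquad X^I_t\circ dI_t:=G_t\,d(xe^{I_t}),
\]
so that $dX^I_t=-\delta_{\eps_t}X^I_tdt+\sigma_{\eps_t}X^I_tdB_t+X^I_t\circ dI_t$. Stieltjes integrals include a possible atom at time zero. As in \cite{ABF}, the admissible class $\mathcal A$ consists of the strategies with
\[
\lim_{t\to\infty}\E_i\big[e^{-\rho t}(X^I_t)^2\big]=0,\qquad \E_i\int_0^\infty e^{-\rho t}\big((X^I_t)^2dt+X^I_t\circ dI_t\big)<\infty .
\]

The inverse demand in regime $i$ is a continuous nonincreasing function $D_i:(0,\infty)\to\rr$. Given aggregate productions $Q\in(0,\infty)^N$, the firm's profit is
\[
J_{(x,i)}(I,Q):=\E_i\int_0^\infty e^{-\rho t}\Big(\big(D_{\eps_t}(Q_{\eps_t})X^I_t-c_{\eps_t}(X^I_t)^2\big)dt-\kappa X^I_t\circ dI_t\Big).
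\]

\begin{definition}\label{def:mfe}
A \textbf{stationary mean-field equilibrium} for the initial state $(x,i)$ is a pair $(I^\star,Q^\star)\in\mathcal A\times(0,\infty)^N$ such that:
\begin{itemize}
\item[(i)] $I^\star$ maximizes $J_{(x,i)}(\,\cdot\,,Q^\star)$ over $\mathcal A$;
\item[(ii)] $(X^{I^\star}_t,\eps_t)$ converges in law to a pair $(X_\infty,\eps_\infty)$, and $Q^\star_j=\E[X_\infty\,|\,\eps_\infty=j]$ for all $j$.
\end{itemize}
\end{definition}

Propositions \ref{prop:verif} and \ref{prop:stat} show that, for an optimal strategy, one may equivalently use the invariant law in (ii). They also show that the set of equilibrium vectors $Q^\star$ does not depend on $(x,i)$.

We call \emph{margin} the price net of the user cost of capital,
\[
d_i(q):=D_i(q)-\kappa(\rho+\delta_i),\qquad d(Q):=(d_i(Q_i))_{i\leq N}.
\]
We also set
\[
R:=\big(\diag(\rho+\delta_i)-P\big)^{-1},\qquad \psi_i(s):=\tfrac12\sigma_i^2s(s-1)-\delta_is,
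\]
and we let $\lambda(s)$ be the Perron eigenvalue (the eigenvalue of largest real part) of $P+\diag(\psi_i(s))$. All entries of $R$ are positive, so $R\,d(0+)$ is well defined in $(-\infty,\infty]^N$.

\begin{assumption}\label{ass}
\textup{(a)} $\lambda(2)<\rho$. \quad \textup{(b)} At least one coordinate of $R\,d(0+)$ is positive.
\end{assumption}

Part (b) says that, in an empty market, a first unit of capacity is worth more than $\kappa$ in some regime. It holds whenever $D_i(0+)=\infty$ for some $i$.

\begin{theorem}[Existence, structure and uniqueness]\label{thm:main}
A stationary mean-field equilibrium exists if and only if Assumption \ref{ass} holds. In that case:
\begin{itemize}
\item[(i)] Every equilibrium strategy has the form
\begin{equation}\label{eq:barrier}
I^a_t:=0\vee\sup_{0\leq s\leq t}\ln\frac{a_{\eps_s}}{xG_s}\qquad(\ln0:=-\infty)
\end{equation}
for a vector of barriers $a\in[0,\infty)^N\setminus\{0\}$. The equilibria correspond one-to-one to the solutions of the system \eqref{eq:system} below.
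\item[(ii)] The function $\lambda$ has a unique positive zero $\theta$, and $\theta>1$. In every equilibrium and for every $i$, the law of $X_\infty$ given $\eps_\infty=i$ has a density, and $y^{\theta}\,\PP(X_\infty>y\,|\,\eps_\infty=i)$ has a finite positive limit as $y\to\infty$.
\item[(iii)] The equilibrium is unique under either of the following conditions:
\begin{itemize}
\item[(U1)] $N\leq3$;
\item[(U2)] there are $\alpha_1,\dots,\alpha_N>0$, with $\alpha_i\alpha_j\leq1$ for all $i\neq j$, such that each function $q\mapsto q^{\alpha_i}d_i(q)$ is positive and nondecreasing.
\end{itemize}
\end{itemize}
\end{theorem}

The leading example is the power inverse demand
\begin{equation}\label{eq:power}
D_i(q)=\varphi_i+\zeta_iq^{-\alpha_i},\qquad \alpha_i,\zeta_i>0,\qquad \varphi_i>\kappa(\rho+\delta_i).
\end{equation}
For it, Assumption \ref{ass}(b) holds and $q^{\alpha_i}d_i(q)$ is positive and increasing.

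\begin{theorem}[Multiplicity]\label{thm:sharp}
Let $N\geq4$, $\kappa>0$ and $\alpha_1,\dots,\alpha_N>0$, with $\alpha_i\alpha_j>1$ for some $i\neq j$. There is an economy with $N$ regimes, a common depreciation rate and inverse demands \eqref{eq:power} that satisfies Assumption \ref{ass} and has at least two stationary mean-field equilibria. In addition, either one of the following can be required:
\begin{itemize}
\item[(A)] the operating cost $c_i$ is the same in all regimes;
\item[(B)] the volatility $\sigma_i=\sigma$ is the same in all regimes, and $\rho>2\sigma^2$.
\end{itemize}
\end{theorem}

Thus, for inverse demands \eqref{eq:power} with given exponents, the equilibrium is unique for all remaining data satisfying Assumption \ref{ass} if and only if $N\leq3$ or $\max_{i\neq j}\alpha_i\alpha_j\leq1$.

\begin{remark}\label{rem:compare}
Theorem 2.4 of \cite{ABF} concerns $N=2$, common $\delta$ and $c$, and $D_i(q)=\varphi_i+\zeta_iq^{-\alpha}$ with $\alpha<1$ and $\varphi_i>\rho+\delta$. It assumes $\rho>2\max_i\sigma_i^2$, which implies Assumption \ref{ass}(a) because $\lambda(2)\leq\max_i(\sigma_i^2-2\delta_i)$. It also assumes $\theta_2<-1$, where $-\theta_2$ is the smallest positive zero of $\det(P+\diag(\psi_i(s)))$. That zero is our $\theta$, so this hypothesis always holds.

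The uniqueness proof given there compares two fixed points that differ in one coordinate only. It does not cover a pair with $Q_1>Q_1'$ and $Q_2<Q_2'$, and monotonicity alone cannot exclude such a pair: the order-reversing map $(Q_1,Q_2)\mapsto(1/Q_2,1/Q_1)$ has a curve of fixed points. Theorem \ref{thm:main}(iii) covers this case too. On the other hand, \cite{ABF} give closed-form expressions for $N=2$, whereas our formulas for general $N$ are expectations.
\end{remark}

\section{Economic Implications}\label{sec:econ}

\subsection{The size of firms}
The function $\psi_i$ changes sign at $1+2\delta_i/\sigma_i^2$, and $\min_i\psi_i\leq\lambda\leq\max_i\psi_i$. Hence
\[
1+\min_i\frac{2\delta_i}{\sigma_i^2}\leq\theta\leq1+\max_i\frac{2\delta_i}{\sigma_i^2}.
\]
Mean size is always finite, and the variance is finite exactly when $\lambda(2)<0$. The exponent $\theta$ does not depend on demand or on which equilibrium prevails, so it cannot be used to tell two equilibria apart.

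\subsection{A self-confirming loop}
We describe informally the example of Section \ref{ssec:four}. Regimes 3 and 4 last long, and regimes 1 and 2 are comparatively short. Regime 3 is usually followed by regime 1, and regime 4 by regime 2. Production in regime 1 is then essentially proportional to the barrier $a_3$, and production in regime 2 to $a_4$.

Incentives run the other way. The barrier $a_1$ is far above $a_3$. A firm that invests in regime 3 will almost certainly top up to $a_1$ if regime 1 arrives within its discounting horizon, so the price in regime 1 hardly affects its decision. It responds to the price in regime 2 instead. Regime 4 responds to the price in regime 1, where margins are largest.

A high $a_3$ therefore lowers the price in regime 1, which lowers $a_4$, which raises the price in regime 2, which justifies the high $a_3$. The gain around this loop can be brought close to $\alpha_1\alpha_2$. The parameters of the example are extreme and are not meant as a calibration. We do not know whether (A) and (B) can be imposed together in Theorem \ref{thm:sharp}.

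\subsection{The role of the price floor}
Condition (U2) concerns the margin, not the gross price. In Section \ref{ssec:four} we construct, independently of $\kappa$, two production--margin pairs in each regime, the larger production having the smaller margin. For any $\alpha\in(0,1)$ they can be interpolated by $f_i+\zeta_iq^{-\alpha}$ with $\zeta_i>0$ and $f_i\in\rr$. For large $\kappa$ the floors $\varphi_i=f_i+\kappa(\rho+\delta)$ exceed $\rho+\delta$. With four regimes, the conditions $\alpha<1$ and $\varphi_i>\rho+\delta$ therefore do not ensure uniqueness. The factor $\kappa$ in \eqref{eq:power} matters.

\section{Equilibrium Construction and Proof of Theorems \ref{thm:main} and \ref{thm:sharp}}\label{sec:proof}

The argument has four steps.
\begin{enumerate}
\item \textbf{First step} (Section \ref{ssec:one}): we find the margins at which given barriers are optimal.
\item \textbf{Second step} (Section \ref{ssec:two}): we find the aggregate productions that given barriers generate.
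\item \textbf{Third step} (Section \ref{ssec:three}): we match the two and prove Theorem \ref{thm:main}.
\item \textbf{Fourth step} (Section \ref{ssec:four}): we construct the economies of Theorem \ref{thm:sharp}.
\end{enumerate}

We use two standard facts. The first is the Feynman--Kac formula
\begin{equation}\label{eq:FK}
\E_i\big[G_t^sf_{\eps_t}\big]=\big(e^{t(P+\diag(\psi_j(s)))}f\big)_i,\qquad f\in\rr^N .
\end{equation}
It gives $(Rf)_i=\E_i\int_0^\infty e^{-\rho t}G_tf_{\eps_t}dt$. Taking for $f$ a positive Perron vector shows that $\E_i[G_t^s]$ lies between two positive multiples of $e^{\lambda(s)t}$. By H\"older's inequality, $\lambda$ is therefore convex. Moreover $\lambda(0)=0$, $\lambda(1)\leq-\min_i\delta_i<0$ and $\lambda(s)\geq\psi_i(s)-p_i\to\infty$. So $\lambda$ has a unique positive zero $\theta$, and $\theta>1$. Also $G_t\to0$ a.s., since $G_t\exp(\int_0^t\delta_{\eps_s}ds)$ is a positive martingale.

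For the second fact, write $\xi\sim\Par(\beta)$ if $\PP(\xi>y)=y^{-\beta}$ for $y\geq1$. Let $V$ be a nondegenerate Brownian motion with drift, with $\E[e^{sV_t}]=e^{t\phi(s)}$, and let $\tau$ be an independent exponential time of rate $\mu$. Then
\begin{equation}\label{eq:pareto}
\sup_{t\leq\tau}e^{V_t}\ \text{ and }\ \sup_{t\leq\tau}e^{V_\tau-V_t}\ \text{ are both }\Par(\beta),\quad\text{where }\beta>0\text{ and }\phi(\beta)=\mu .
\end{equation}

If Assumption \ref{ass}(a) fails, then $\E_i\int_0^\infty e^{-\rho t}G_t^2dt=\infty$. Since $X^I\geq xG$, the class $\mathcal A$ is empty and there is no equilibrium. \emph{In Sections \ref{ssec:one}--\ref{ssec:three} we therefore suppose that Assumption \ref{ass}(a) holds.} Throughout, $T$ is the first jump time of $\eps$.

\subsection{First step: From barriers to prices}\label{ssec:one}

For $a\in[0,\infty)^N$ set
\[
S^a_t:=\sup_{0\leq s\leq t}a_{\eps_s}G_t/G_s,\qquad\text{so that}\qquad X^{I^a}_t=xG_t\vee S^a_t .
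\]

\begin{lemma}\label{lem:adm}
There is a constant $K$ with $\E_i[(S^a_t)^2]\leq K|a|^2(1+t)e^{t\lambda(2)^+}$, and $I^a\in\mathcal A$. Moreover, for $I\in\mathcal A$ and $h=d(Q)$,
\begin{equation}\label{eq:J}
J_{(x,i)}(I,Q)=\kappa x+\E_i\int_0^\infty e^{-\rho t}\big(h_{\eps_t}X^I_t-c_{\eps_t}(X^I_t)^2\big)dt .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{sec:app}.
\end{proof}

For $x\geq0$ define
\[
\Gamma_i(a):=\E_i\int_0^\infty e^{-\rho t}\,2c_{\eps_t}G_tS^a_t\,dt,\qquad
W_i(x;a):=\E_i\int_0^\infty e^{-\rho t}\,2c_{\eps_t}G_t\,(xG_t-S^a_t)^+dt .
\]
The sum $\Gamma_i(a)+W_i(x;a)$ is the discounted operating cost of one more unit of capacity under $I^a$. With $\mathbf 1=(1,\dots,1)$ we have $G\leq S^{\mathbf 1}$ and $|S^a-S^{a'}|\leq|a-a'|S^{\mathbf 1}$. By Lemma \ref{lem:adm}, both functions are thus finite and $\Gamma$ is Lipschitz. The function $W_i(x;a)$ is nonincreasing in $a$ and vanishes for $x\leq a_i$.

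A zero barrier is compatible with a whole range of prices. We therefore use a signed vector $b\in\rr^N$. Its positive part $b^+$ is the vector of barriers, and $b_i^-$ is the loss on a first unit installed in regime $i$. Set
\[
g(b):=\Gamma(b^+)-b^-,\qquad H(b):=R^{-1}g(b).
\]
Proposition \ref{prop:verif} will show that $H(b)$ is a vector of margins at which $b^+$ is optimal.

Let $\beta_i$ be the positive root of $\psi_i(\beta_i+1)=\rho+p_i$, and let $\xi_i\sim\Par(\beta_i)$. Since $\psi_i(2)-p_i\leq\lambda(2)<\rho$, we have $\beta_i>1$ and so $\E[\xi_i]<\infty$.

\begin{lemma}\label{lem:H}
For $b\in\rr^N$ and $a=b^+$,
\begin{equation}\label{eq:H}
H_i(b)=2c_ia_i\E[\xi_i]-(\rho+\delta_i+p_i)b_i^-+\sum_{j\neq i}P_{ij}\Big(b_j^-+\E\big[W_j(a_i\xi_i;a)\big]\Big).
\end{equation}
Furthermore:
\begin{itemize}
\item[(H1)] $H_i$ is nonincreasing in $b_j$ for $j\neq i$, and $H(\mu b)=\mu H(b)$ for $\mu>0$.
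\item[(H2)] If $b_i>b_i'$ for some $i$, then there is $j$ with $b_j>b_j'$ and $H_j(b)>H_j(b')$.
\item[(H3)] If all coordinates of $H(b)$ are positive, then so are those of $b$.
\item[(H4)] If $f:[0,\infty)^N\to\rr^N$ is continuous and bounded above, then $g(b)=f(b^+)$ for some $b$.
\end{itemize}
\end{lemma}

\begin{proof}
Start in regime $i$. Before $T$, the process $G$ is a geometric Brownian motion and $S^a_t=a_i\sup_{s\leq t}G_t/G_s$. Under the change of measure with density $e^{\delta_it}G_t$, the exponent of $\ln G$ becomes $\psi_i(s+1)+\delta_i$. Hence \eqref{eq:pareto}, with $\mu=\rho+\delta_i+p_i$, gives for measurable $F\geq0$
\[
\E_i\int_0^Te^{-\rho t}G_tF(S^a_t)dt=\frac{\E[F(a_i\xi_i)]}{\rho+\delta_i+p_i},\qquad
\E_i\big[e^{-\rho T}G_TF(S^a_{T-});\,\eps_T=j\big]=\frac{P_{ij}\,\E[F(a_i\xi_i)]}{\rho+\delta_i+p_i}.
\]
After $T$, the process $S^a$ is the capacity under the barrier strategy started from $(S^a_{T-},\eps_T)$. Splitting $\Gamma_i(a)$ at $T$ thus yields
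\[
(\rho+\delta_i+p_i)\Gamma_i(a)=2c_ia_i\E[\xi_i]+\sum_{j\neq i}P_{ij}\Big(\Gamma_j(a)+\E\big[W_j(a_i\xi_i;a)\big]\Big),
\]
and \eqref{eq:H} follows. Since $S^a$ is nondecreasing in $a$, keeping only the integral up to $T$ also gives a constant $k>0$ with
\begin{equation}\label{eq:strict}
\Gamma_i(a)-\Gamma_i(a')\geq k\,(a_i-a_i')\qquad\text{whenever }a\geq a'.
\end{equation}

(H1) Both $b_j^-$ and the functions $W_l(\,\cdot\,;b^+)$ are nonincreasing in $b_j$, so the first claim follows from \eqref{eq:H}. The second holds because $\Gamma(\mu a)=\mu\Gamma(a)$.

(H2) Suppose there is no such $j$, and put $b'':=b\vee b'$. If $b_j>b_j'$, then $H_j(b'')\leq H_j(b)\leq H_j(b')$ by (H1) and the supposition. If $b_j\leq b_j'$, then $H_j(b'')\leq H_j(b')$ by (H1). Since $R$ has positive entries, $g(b'')\leq g(b')$. But $b''\geq b'$ and $b_i''>b_i'$, so \eqref{eq:strict} gives $g_i(b'')>g_i(b')$, a contradiction.

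(H3) Let $b_i$ be the smallest coordinate and suppose $b_i\leq0$. Then $a_i=0$ and $b_j^-\leq b_i^-$ for all $j$. So \eqref{eq:H} gives $H_i(b)\leq-(\rho+\delta_i)b_i^-\leq0$.

(H4) Choose $L>0$ with $kL>\sup_{i,a}f_i(a)$. By Brouwer's theorem there is $a\in[0,L]^N$ that equals the projection onto $[0,L]^N$ of $b:=a+f(a)-\Gamma(a)$. If $a_i=L$, then $f_i(a)\geq\Gamma_i(a)\geq kL$, which is impossible. Hence $a=b^+$ and $b^-=\Gamma(a)-f(a)$, that is, $g(b)=f(b^+)$.
\end{proof}

By (H2) the map $H$ is injective. By (H4), applied to constant $f$, it is onto $\rr^N$.

\begin{prop}\label{prop:verif}
Let $Q\in(0,\infty)^N$ and let $b$ solve $H(b)=d(Q)$. For every initial state, $I^{b^+}$ is the unique maximizer of $J_{(x,i)}(\,\cdot\,,Q)$ over $\mathcal A$.
\end{prop}
\begin{proof}
See Appendix \ref{sec:app}.
\end{proof}

\subsection{Second step: From barriers to aggregate production}\label{ssec:two}

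Under $\hP_i$, let $\eps$ start at $i$ and have the time-reversed generator $\widehat P_{jl}:=\pi_lP_{lj}/\pi_j$, with $B$ still an independent Brownian motion. Define
\[
Z^a:=\sup_{t\geq0}a_{\eps_t}G_t,\qquad M_i(a):=\hE_i[Z^a].
\]
By the Markov property, under $\hP_i$,
\begin{equation}\label{eq:split}
Z^a=\big(a_i\overline G\big)\vee\big(G_T\widetilde Z\big),\qquad \overline G:=\sup_{t<T}G_t .
\end{equation}
Here, given $\eps_T=j$, the variable $\widetilde Z$ is independent of the path up to $T$ and has the $\hP_j$-law of $Z^a$.

\begin{prop}\label{prop:stat}
We have $\hE_i[\sup_tG_t]<\infty$. Let $a\neq0$. From every initial state, $(X^{I^a}_t,\eps_t)$ converges in law to $\pi_j\hP_j(Z^a\in dy)$, which is its only invariant law on $(0,\infty)\times\{1,\dots,N\}$. Each law $\hP_j(Z^a\in dy)$ has a density, and $y^\theta\,\hP_j(Z^a>y)$ has a finite positive limit as $y\to\infty$.
\end{prop}
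\begin{proof}
See Appendix \ref{sec:app}.
\end{proof}

Property (M3) in the next lemma is the counterpart of (H2). The hypothesis of (H2) is on the barriers, whereas that of (M3) is on the productions.

\begin{lemma}\label{lem:M}
The map $M:[0,\infty)^N\to[0,\infty)^N$ has the following properties.
\begin{itemize}
\item[(M1)] It is Lipschitz and positively homogeneous, and $\min_iM_i(a)\geq k'|a|$ for some $k'>0$.
\item[(M2)] If $a\leq a'$ and $a_i<a_i'$, then $M_i(a)<M_i(a')$.
\item[(M3)] If $M_i(a)>M_i(a')$ for some $i$, then there is $j$ with $M_j(a)>M_j(a')$ and $a_j>a_j'$.
\end{itemize}
\end{lemma}

\begin{proof}
(M1) Homogeneity is clear, and $|Z^a-Z^{a'}|\leq|a-a'|\sup_tG_t$. Also $Z^a\geq a_jG_{T_j}$, where $T_j<\infty$ is the hitting time of regime $j$.

(M2) We have $Z^a\leq Z^{a'}$. By \eqref{eq:split}, on the event $\{G_T\widetilde Z<a_i'\}$ we have $Z^a<a_i'\overline G\leq Z^{a'}$. This event has positive probability, because $G_T$ is lognormal given $(T,\widetilde Z)$.

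(M3) Put $L_t:=a_{\eps_t}G_t$ and $L_t':=a'_{\eps_t}G_t$, and consider the stopping time
\[
\tau:=\inf\Big\{t\geq0:\ L_t>\sup_{s\leq t}L_s'\Big\}.
\]
On $\{\tau=\infty\}$ we have $Z^a\leq Z^{a'}$. On $\{\tau<\infty\}$ there are times $t_m\geq\tau$ with $t_m\to\tau$ and $L_{t_m}>\sup_{s\leq t_m}L_s'$. Since $\eps$ is constant on a right neighbourhood of $\tau$, this forces $a_{\eps_\tau}>a'_{\eps_\tau}$. For $t<\tau$ we also have $L_t\leq\sup_{s\leq t}L_s'<L_{t_m}$. Hence $Z^a=\sup_{t\geq\tau}L_t$, while $Z^{a'}\geq\sup_{t\geq\tau}L_t'$. The strong Markov property now gives
\[
0<M_i(a)-M_i(a')\leq\hE_i\Big[G_\tau\big(M_{\eps_\tau}(a)-M_{\eps_\tau}(a')\big);\ \tau<\infty\Big].
\]
So $M_j(a)>M_j(a')$ for some possible value $j$ of $\eps_\tau$, and every such value has $a_j>a_j'$.
\end{proof}

\subsection{Third step: Existence and uniqueness}\label{ssec:three}

By Proposition \ref{prop:verif}, the only optimal strategy at $Q$ is $I^{b^+}$ with $H(b)=d(Q)$. If $b^+=0$, capacity tends to zero and Definition \ref{def:mfe}(ii) fails. Otherwise, by Proposition \ref{prop:stat}, that condition reads $Q=M(b^+)$. The equilibria are therefore in one-to-one correspondence, through $b\mapsto(I^{b^+},M(b^+))$, with the solutions of
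\begin{equation}\label{eq:system}
H(b)=d\big(M(b^+)\big),\qquad b\in\rr^N,\quad b^+\neq0 .
\end{equation}

\begin{prop}\label{prop:four}
Let $b\neq b'$ solve \eqref{eq:system}, with productions $Q$ and $Q'$. Then each of the four strict sign patterns of $(b_i-b_i',\,Q_i-Q_i')$ occurs in some regime. In particular $N\geq4$. Moreover, $H(b)-H(b')$ has coordinates of both strict signs.
\end{prop}

\begin{proof}
Exchanging $b$ and $b'$ if necessary, assume that $b_i>b_i'$ for some $i$. Recall that $H(b)=d(Q)$, that $H(b')=d(Q')$, and that each $d_j$ is nonincreasing.
\begin{enumerate}
\item By (H2) there is $i_1$ with $b_{i_1}>b'_{i_1}$ and $H_{i_1}(b)>H_{i_1}(b')$. Hence $Q_{i_1}<Q'_{i_1}$.
\item By (1) and (M3) there is $i_2$ with $Q_{i_2}<Q'_{i_2}$ and $b^+_{i_2}<(b'_{i_2})^+$. Hence $b_{i_2}<b'_{i_2}$.
\item By (2) and (H2) there is $i_3$ with $b_{i_3}<b'_{i_3}$ and $H_{i_3}(b)<H_{i_3}(b')$. Hence $Q_{i_3}>Q'_{i_3}$.
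\item By (3) and (M3) there is $i_4$ with $Q_{i_4}>Q'_{i_4}$ and $b_{i_4}>b'_{i_4}$.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Claims (i) and (ii) and the necessity of Assumption \ref{ass}(a) have been shown above.

\smallskip
\emph{1. Necessity of Assumption \ref{ass}(b).} Let $b$ solve \eqref{eq:system}, with production $Q$, and choose $i$ with $b_i>0$. Then
\[
(R\,d(0+))_i\geq(R\,d(Q))_i=g_i(b)=\Gamma_i(b^+)>0 .
\]

\emph{2. Existence.} Let Assumption \ref{ass} hold. For $r>0$, the map $f^r(a):=R\,d(M(a)\vee r\mathbf 1)$ is continuous and bounded above. By (H4) there is $b^r$ with $g(b^r)=f^r(a^r)$, where $a^r:=(b^r)^+$. If $M(a^r)\geq r\mathbf 1$ for some $r$, then $b^r$ solves \eqref{eq:system}.

Otherwise (M1) gives $k'|a^r|<r$ for all $r$. Thus $a^r\to0$ and $M(a^r)\to0$ as $r\downarrow0$, and
\[
R\,d(0+)=\lim_{r\downarrow0}f^r(a^r)\leq\lim_{r\downarrow0}\Gamma(a^r)=0 .
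\]
This contradicts Assumption \ref{ass}(b).

\smallskip
\emph{3. Uniqueness under (U1).} This is contained in Proposition \ref{prop:four}.

\smallskip
\emph{4. Uniqueness under (U2).} Let $b\neq b'$ solve \eqref{eq:system}, with productions $Q$ and $Q'$. Margins are positive, so $b$ and $b'$ have positive coordinates by (H3). By Proposition \ref{prop:four}, the numbers
\[
s:=\max_i\frac{Q_i}{Q_i'},\qquad t:=\max_i\frac{Q_i'}{Q_i},\qquad \mu:=\max_i\frac{d_i(Q_i)}{d_i(Q_i')}
\]
all exceed one. Let $j$ attain $\mu$. Then $Q_j<Q_j'$, and (U2) gives $\mu\leq(Q_j'/Q_j)^{\alpha_j}\leq t^{\alpha_j}$.

Since $H(b)\leq\mu H(b')=H(\mu b')$, property (H2) gives $b\leq\mu b'$. Let $i$ attain $s$. Then $Q_i>Q_i'$, so $H_i(b)\leq H_i(b')<H_i(\mu b')$. By (H1) this rules out $b_i=\mu b_i'$. Now (M2) yields $Q_i<M_i(\mu b')=\mu Q_i'$, that is, $s<\mu$.

We have shown that $s<t^{\alpha_j}$ for a regime $j$ with $Q_j<Q_j'$. By symmetry, $t<s^{\alpha_l}$ for a regime $l$ with $Q_l>Q_l'$. Then $j\neq l$ and $s<s^{\alpha_j\alpha_l}$, which contradicts $\alpha_j\alpha_l\leq1$.
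\end{proof}

\subsection{Fourth step: An economy with two equilibria}\label{ssec:four}

The maps $H$ and $M$ involve neither demand nor $\kappa$. We shall find two barrier vectors between which $H$ and $M$ move in opposite directions in every regime, and then fit the demand curves.

Relabel the regimes so that $\alpha_1\alpha_2>1$. Fix $0<\omega<\min_i\alpha_i$, and then $\beta>7$ so large that
\begin{equation}\label{eq:nu}
1<\nu:=\frac{\beta+\omega}{\beta-1}<\sqrt{\alpha_1\alpha_2}.
\end{equation}
Put $\rho:=1$ and $\sigma^2:=2/(\beta(\beta+1))<1/2$. For a large integer $n$, define a four-regime economy with common depreciation rate $\delta$ by
\[
P=\begin{bmatrix}-q&0&q&0\\0&-q&0&q\\p(1-u)&pu&-p&0\\pu&p(1-u)&0&-p\end{bmatrix},\qquad
\begin{aligned}u&=n^{-2},&q&=n^{-12},\\ \delta&=n^{-14},&p&=n^{-16},\\ \Lambda_1&=n^{22},&\Lambda_2&=n^{19}.\end{aligned}
\]
Write $\Delta_i:=\rho+p_i-\psi_i(2)=1+2\delta+p_i-\sigma_i^2$. In regimes 3 and 4 take $\sigma_i=\sigma$ and $2c_i=1$. In regimes $j=1,2$ take
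\[
\text{(A)}\quad 2c_j=1,\quad\sigma_j^2=1+2\delta+q-\Lambda_j^{-1},\qquad\text{or}\qquad
\text{(B)}\quad \sigma_j=\sigma,\quad 2c_j=\Lambda_j\Delta_j ,
\]
according to the case of Theorem \ref{thm:sharp}. In both cases
\begin{equation}\label{eq:common}
2c_j/\Delta_j=\Lambda_j\quad\text{and}\quad2c_j\geq1\quad(j=1,2),\qquad\Delta_3=\Delta_4\geq\tfrac12 .
\end{equation}

\begin{prop}\label{prop:asym}
For large $n$, Assumption \ref{ass}(a) holds. There are positive numbers $h_i(n)$ and $\ell_i(n)$ with the following property. For every fixed $z\in(0,\infty)^4$ with $z_3\leq z_2$ and $z_4\leq z_1$, the barriers $a=(nz_1,z_2,z_3,nz_4)$ satisfy, as $n\to\infty$,
\[
\Big(\frac{H_i(a)}{h_i(n)}\Big)_{i\leq4}\to\big(z_1,\ z_2,\ z_3^\beta z_2^{1-\beta},\ z_4^\beta z_1^{1-\beta}\big),\qquad
\Big(\frac{M_i(a)}{\ell_i(n)}\Big)_{i\leq4}\to(z_3,\ z_4,\ z_3,\ z_4).
\]
\end{prop}
\begin{proof}
See Appendix \ref{sec:app}.
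\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
\emph{1. Two barrier vectors.} Put $s:=\sqrt{\alpha_2}$, $t:=\sqrt{\alpha_1}$ and
\[
z:=(e^{\nu t},1,1,e^t),\qquad z':=(1,e^{\nu s},e^s,1).
\]
Both vectors satisfy the constraints of Proposition \ref{prop:asym}. Let $a$ and $a'$ be the corresponding barriers. Since $(\beta-1)\nu-\beta=\omega$,
\[
\Big(\ln\frac{H_i(a')}{H_i(a)}\Big)_{i}\to(-\nu t,\ \nu s,\ -\omega s,\ \omega t),\qquad
\Big(\ln\frac{M_i(a')}{M_i(a)}\Big)_{i}\to(s,\ -t,\ s,\ -t).
\]
By \eqref{eq:nu}, $\nu t/s<\alpha_1$ and $\nu s/t<\alpha_2$. We can therefore fix $n$ so large that
\begin{equation}\label{eq:slopes}
0<-\frac{\ln\big(H_i(a')/H_i(a)\big)}{\ln\big(M_i(a')/M_i(a)\big)}<\alpha_i
\end{equation}
for $i\leq4$, and that for $i=4$ the quotient is even smaller than $\min_l\alpha_l$.

\smallskip
\emph{2. More than four regimes.} If $N>4$, attach to each visit to regime 4 an independent label, uniform on $\{4,\dots,N\}$. This gives an irreducible $N$-state chain. Give every label the coefficients and the barriers of regime 4. The laws of $G$ and $S^a$ are unchanged, and the labels are independent of these processes. Hence $\lambda(2)$ is unchanged, and $\Gamma$, $H$ and $M$ keep their values, with the fourth coordinate repeated. So \eqref{eq:slopes} holds for all $i\leq N$.

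\smallskip
\emph{3. Fitting the demand curves.} Fix $i$. Write the two points $(M_i(a),H_i(a))$ and $(M_i(a'),H_i(a'))$ as $(x_0,y_0)$ and $(x_1,y_1)$ with $x_0<x_1$. By \eqref{eq:slopes}, $y_0>y_1$ and $y_0x_0^{\alpha_i}<y_1x_1^{\alpha_i}$. The curve $x\mapsto f_i+\zeta_ix^{-\alpha_i}$ passes through both points when
\[
\zeta_i:=\frac{y_0-y_1}{x_0^{-\alpha_i}-x_1^{-\alpha_i}}>0,\qquad
f_i:=\frac{y_1x_1^{\alpha_i}-y_0x_0^{\alpha_i}}{x_1^{\alpha_i}-x_0^{\alpha_i}}>0 .
\]
With $\varphi_i:=f_i+\kappa(\rho+\delta)$ we obtain inverse demands of the form \eqref{eq:power}. Both $a$ and $a'$ solve \eqref{eq:system}, and $M(a)\neq M(a')$.
\end{proof}

\appendix
\section{Remaining proofs}\label{sec:app}

The first two proofs use the optional projection theorem \citep[VI.57]{DM} in the following form. Let $Y$ be adapted, nondecreasing and c\`adl\`ag, and let $V\geq0$ be measurable with optional projection ${}^oV$. Then $\E\int V\,dY=\E\int{}^oV\,dY$. We apply it with $Y_t=xe^{I_t}$ and $Y_{0-}=x$.

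\begin{proof}[Proof of Lemma \ref{lem:adm}]
For integers $0\leq m\leq t$ put $t_m:=(m+1)\wedge t$. By the Markov property at $t_m$ and \eqref{eq:FK},
\[
\E_i\Big[\sup_{m\leq s\leq t_m}(G_t/G_s)^2\Big]\leq K_0\,e^{\lambda(2)(t-t_m)}\,\E_i\Big[\sup_{m\leq s\leq t_m}(G_{t_m}/G_s)^2\Big].
\]
The last expectation is bounded uniformly in $m$ and $t$, since the coefficients are bounded and the interval has length at most one. Summing over $m$ gives the bound on $\E_i[(S^a_t)^2]$.

Next, $R$ maps the vector $(\rho+\delta_j)_j$ to $\mathbf 1$. Hence $e^{-\rho t}G_t$ is the optional projection of $\int_t^\infty e^{-\rho s}G_s(\rho+\delta_{\eps_s})ds$. For every strategy $I$, Tonelli's theorem then gives
\[
\E_i\int_0^\infty e^{-\rho t}X^I_t\circ dI_t=\E_i\int_0^\infty e^{-\rho s}(\rho+\delta_{\eps_s})G_s(Y_s-x)ds=\E_i\int_0^\infty e^{-\rho s}(\rho+\delta_{\eps_s})X^I_s\,ds-x .
\]
This proves \eqref{eq:J}. Together with the moment bound and $\lambda(2)^+<\rho$, it also proves $I^a\in\mathcal A$.
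\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:verif}]
Put $h:=d(Q)$, $a:=b^+$, $X^\star:=X^{I^a}$ and $Y^\star:=X^\star/G$. Let $I\in\mathcal A$ and $X:=X^I=GY$. By \eqref{eq:J},
\begin{multline}\label{eq:diff}
J_{(x,i)}(I^a,Q)-J_{(x,i)}(I,Q)=\E_i\int_0^\infty e^{-\rho t}c_{\eps_t}(X_t-X^\star_t)^2dt\\
+\E_i\int_0^\infty e^{-\rho t}\big(2c_{\eps_t}X^\star_t-h_{\eps_t}\big)(X_t-X^\star_t)dt .
\end{multline}
We have $Rh=\Gamma(a)-b^-$. By the strong Markov property, the optional projection of $\int_t^\infty e^{-\rho s}G_s(2c_{\eps_s}X^\star_s-h_{\eps_s})ds$ is therefore
\[
U_t:=e^{-\rho t}G_t\big(W_{\eps_t}(X^\star_t;a)+b^-_{\eps_t}\big)\geq0 .
\]
Write $X_t-X_t^\star=G_t\int_{[0,t]}(dY-dY^\star)$ and apply Fubini's theorem and the projection theorem. The last term of \eqref{eq:diff} becomes $\E_i\int U\,dY-\E_i\int U\,dY^\star$. All integrals converge absolutely, because $\E_i\int_0^\infty e^{-\rho t}(1+X^\star_t)(X_t+X^\star_t)dt<\infty$.

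The process $Y^\star_t=x\vee\sup_{s\leq t}a_{\eps_s}/G_s$ is a running maximum, so $dY^\star$ is carried by $\{t:X^\star_t=a_{\eps_t}\}$. At such a time $a_{\eps_t}>0$, whence $b^-_{\eps_t}=0$, and $W_{\eps_t}(a_{\eps_t};a)=0$. Thus $\int U\,dY^\star=0$ and the last term of \eqref{eq:diff} is nonnegative. So $I^a$ is optimal. If $I$ is optimal too, then $X=X^\star$ almost everywhere, and $I=I^a$ by right-continuity.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stat}]
\emph{Tail.} The matrix $\widehat P+\diag(\psi_i(\theta))$ is similar to the transpose of $P+\diag(\psi_i(\theta))$, so it has a positive null vector $v$. By \eqref{eq:FK} for the reversed chain, $G_t^\theta v_{\eps_t}$ is a $\hP_i$-martingale, and it tends to zero. For $y\geq1$ let $\tau_y:=\inf\{t:G_t\geq y\}$ and
\[
F_{ij}(y):=y^\theta\,\frac{v_j}{v_i}\,\hP_i(\tau_y<\infty,\ \eps_{\tau_y}=j).
\]
The martingale is bounded up to $\tau_y$, so $F(y)$ is a stochastic matrix by optional stopping. In particular $\hP_i(\tau_y<\infty)=O(y^{-\theta})$, and $\sup_tG_t$ is integrable because $\theta>1$.

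The strong Markov property gives $F(yy')=F(y)F(y')$. All entries of $F(2)$ are positive: with positive probability the chain reaches $j$ while $G<2$, and $G$ then reaches $2$ before the next jump. Hence $F(2)^m$ converges to a matrix with identical, strictly positive rows. Writing $F(y)=F(2^{-m}y)F(2)^m$ with $m=\lfloor\log_2y\rfloor$ shows that $F(y)$ has the same limit as $y\to\infty$.

Before $\tau_y$ we have $a_{\eps_t}G_t<|a|y$. Therefore
\[
y^\theta\,\hP_i\big(Z^a>|a|y\big)=\sum_j\frac{v_i}{v_j}F_{ij}(y)\,\hP_j\big(Z^a>|a|\big).
\]
The last probability equals one when $a_j=|a|$, so the right-hand side has a finite positive limit.

\smallskip
\emph{Density.} Since $a\neq0$, we have $0<\widetilde Z<\infty$ in \eqref{eq:split}. The variable $G_T\widetilde Z$ has a density, as $G_T$ is lognormal given $(T,\widetilde Z)$. The variable $a_i\overline G$ is zero or has a density, by \eqref{eq:pareto}. So their maximum has a density.

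\smallskip
\emph{Convergence.} Reverse time on $[0,t]$. The stationary chain becomes the stationary chain with generator $\widehat P$, and the reversed Brownian increments form an independent Brownian motion. For bounded continuous $f$ on $[0,\infty)$ this gives
\[
\pi_i\,\E_i\big[f(S^a_t);\,\eps_t=j\big]=\pi_j\,\hE_j\Big[f\Big(\sup_{s\leq t}a_{\eps_s}G_s\Big);\,\eps_t=i\Big].
\]
On the right we may replace $\sup_{s\leq t}$ by $\sup_{s\leq t/2}$ with vanishing error, since both tend to $Z^a$ a.s. Conditioning at time $t/2$ then shows that the right-hand side tends to $\pi_i\pi_j\hE_j[f(Z^a)]$. As $xG_t\to0$, the pair $(X_t^{I^a},\eps_t)$ has the stated limit law.

Finally, $x\mapsto xG_t\vee S_t^a$ is continuous, so the transition semigroup preserves bounded continuous functions and the limit law is invariant. It is the only invariant law, because it attracts every initial state.
\end{proof}

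\begin{proof}[Proof of Proposition \ref{prop:asym}]
Constants in $O(\cdot)$ may depend on $z$ and $\beta$, but not on $n$ or $x$. The index $j$ ranges over $\{1,2\}$ and $k$ over $\{3,4\}$. Note that $p\Lambda_1=n^6$ and $p\Lambda_2=n^3$.

\smallskip
\textbf{Step 1: Second moments.} Let $C:=\diag(\rho-\psi_i(2))-P$ and $\overline A:=(2\Lambda_1,2\Lambda_2,6n^6,6n^6)$. By \eqref{eq:common}, for $n\geq2$,
\[
(C\overline A)_j=4c_j-6n^{-6}\geq2c_j,\qquad (C\overline A)_k\geq3n^6-2p\Lambda_1=n^6\geq2c_k .
\]
Multiplying by a positive left Perron vector shows that $\lambda(2)<\rho$. Then $C^{-1}=\int_0^\infty e^{-tC}dt$ has nonnegative entries, and \eqref{eq:FK} gives
\begin{equation}\label{eq:A}
A_i:=\E_i\int_0^\infty e^{-\rho t}\,2c_{\eps_t}G_t^2\,dt=(C^{-1}2c)_i\leq\overline A_i,\qquad\text{hence}\qquad W_i(x;a)\leq\overline A_i\,x .
\end{equation}

\textbf{Step 2: The functions $W_1$ and $W_2$.} Split $W_j(x;a)$ at $T$. The part after $T$ is nonnegative and at most
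\[
x\,\E_j\big[e^{-\rho T}G_T^2\big]A_{j+2}=\frac{xqA_{j+2}}{\Delta_j}\leq6n^{-6}\Lambda_jx .
\]
Before $T$ we have $G_t(xG_t-S_t^a)^+=G_t^2\,(x-a_j\sup_{s\leq t}G_s^{-1})^+$. Under the change of measure with density $e^{-\psi_j(2)t}G_t^2$, the exponent of $-\ln G$ is $\psi_j(2-s)-\psi_j(2)$. Applying \eqref{eq:pareto} with $\mu=\Delta_j$ gives
\begin{equation}\label{eq:W}
W_j(x;a)=\Lambda_j\Big(\E\big[(x-a_j\chi_j)^+\big]+O(n^{-6})\,x\Big),
\end{equation}
where $\chi_j\sim\Par(\gamma_j)$ and $\gamma_j>0$ solves $\psi_j(2-\gamma_j)=1+q$. By convexity $\psi_j<1+q$ on $[0,2]$, so $\gamma_j>2$.

\smallskip
\textbf{Step 3: The margins.} By \eqref{eq:H}, \eqref{eq:A} and $2c_j\geq1$,
\[
H_j(a)=2c_ja_j\E[\xi_j]+q\,\E\big[W_{j+2}(a_j\xi_j;a)\big]=2c_j\E[\xi_j]\,a_j\big(1+O(n^{-6})\big).
\]
This proves the claim for $H_1$ and $H_2$.

The exponent $\bar\beta:=\beta_3=\beta_4$ solves $\frac12\sigma^2\bar\beta(\bar\beta+1)-\delta(\bar\beta+1)=1+p$. Hence $\bar\beta>\beta>7$ and $\bar\beta\to\beta$. Take $\xi_k$ independent of $\chi_j$. For $0<x\leq y$, direct integration gives
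\[
\E\big[(x\xi_k-y\chi_j)^+\big]=K_j\,x^{\bar\beta}y^{1-\bar\beta},\qquad K_j:=\frac{\gamma_j}{(\bar\beta-1)(\gamma_j+\bar\beta-1)} .
\]
Since $\gamma_j>2$, the $K_j$ are bounded away from zero and infinity. We insert \eqref{eq:W} into \eqref{eq:H} and list in order the own term, the term from regime 1 and the term from regime 2. For large $n$, using $z_3\leq z_2$ and $z_4\leq z_1$,
\begin{align*}
H_3(a)&=O(1)+n^6\,O\big(n^{1-\bar\beta}+n^{-6}\big)+n\big(K_2z_3^{\bar\beta}z_2^{1-\bar\beta}+O(n^{-6})\big)=nK_2z_3^{\bar\beta}z_2^{1-\bar\beta}+O(1),\\
H_4(a)&=O(n)+n^5\big(K_1z_4^{\bar\beta}z_1^{1-\bar\beta}+O(n^{-6})\big)+O(n^4)=n^5K_1z_4^{\bar\beta}z_1^{1-\bar\beta}+O(n^4).
\end{align*}
The claim follows with $h_3(n)=nK_2$ and $h_4(n)=n^5K_1$.

\smallskip
\textbf{Step 4: The productions.} Here $\pi$ is proportional to $(p,p,q,q)$. The nonzero jump rates of the reversed chain are
\[
\widehat P_{13}=\widehat P_{24}=q(1-u),\qquad\widehat P_{14}=\widehat P_{23}=qu,\qquad\widehat P_{31}=\widehat P_{42}=p .
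\]
Write $M_i=M_i(a)$. Taking expectations in \eqref{eq:split} gives
\begin{equation}\label{eq:sandwich}
(a_im_i)\vee r_i\leq M_i\leq a_im_i+r_i,\qquad m_i:=\hE_i[\overline G],\quad r_i:=\sum_{l\neq i}\frac{\widehat P_{il}M_l}{p_i+\delta}.
\end{equation}
By \eqref{eq:pareto}, $m_i=\vartheta_i/(\vartheta_i-1)$, where $\vartheta_i>1$ solves $\psi_i(\vartheta_i)=p_i$. This equation can be written as
\[
(\vartheta_i-1)\big(\tfrac12\sigma_i^2\vartheta_i-\delta\big)=p_i+\delta .
\]
Each $\sigma_i$ has a positive limit, so $\vartheta_i\to1$ and $m_i\sim\sigma_i^2/(2(p_i+\delta))$. Thus $a_jm_j=O(n^{13})$, and $m:=m_3=m_4\sim\frac12\sigma^2n^{14}$.

We have $r_j\leq M_3\vee M_4$ and $r_k\leq n^{-2}|M|$. By \eqref{eq:sandwich}, $|M|\leq O(n^{15})+n^{-2}|M|$. Since $|M|$ is finite, $|M|=O(n^{15})$ and $r_k=O(n^{13})$. Using \eqref{eq:sandwich} again,
\[
M_3=z_3m+O(n^{13}),\qquad M_4=nz_4m+O(n^{13}).
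\]
Finally, $u=n^{-2}$ and $q/(q+\delta)=1+O(n^{-2})$, so
\[
M_j=r_j+O(n^{13})=M_{j+2}+O(n^{13}).
\]
The claim follows with $\ell_1(n)=\ell_3(n)=m$ and $\ell_2(n)=\ell_4(n)=nm$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[A\"id et al.(2025)]{ABF} R. A\"id, M. Basei, G. Ferrari (2025). A stationary mean-field equilibrium model of irreversible investment in a two-regime economy. \emph{Oper. Res.} 73(5), 2351--2374. arXiv:2305.00541.

\bibitem[A\"id et al.(2026)]{ACF} R. A\"id, F. Cannerozzi, G. Ferrari (2026). A stationary mean-field model for carbon market stability reserve. arXiv:2610.33132.

\bibitem[Asmussen(1995)]{Asmussen} S. Asmussen (1995). Stationary distributions for fluid flow models with or without Brownian noise. \emph{Stoch. Models} 11, 21--49.

\bibitem[Bank and El Karoui(2004)]{BEK} P. Bank, N. El Karoui (2004). A stochastic representation theorem with applications to optimization and obstacle problems. \emph{Ann. Probab.} 32, 1030--1067.

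\bibitem[Beare et al.(2022)]{BST} B.K. Beare, W.-K. Seo, A.A. Toda (2022). Tail behavior of stopped L\'evy processes with Markov modulation. \emph{Econometric Theory} 38. arXiv:2009.08010.

\bibitem[Cao et al.(2023)]{CDF} H. Cao, J. Dianetti, G. Ferrari (2023). Stationary discounted and ergodic mean field games with singular controls. \emph{Math. Oper. Res.} 48. arXiv:2105.07213.

\bibitem[D'Auria and Kella(2012)]{DK} B. D'Auria, O. Kella (2012). Markov modulation of a two-sided reflected Brownian motion with application to fluid queues. \emph{Stochastic Process. Appl.} 122, 1566--1581.

\bibitem[Dellacherie and Meyer(1982)]{DM} C. Dellacherie, P.-A. Meyer (1982). \emph{Probabilities and Potential B}. North-Holland.

\bibitem[Dianetti et al.(2026)]{DFT} J. Dianetti, G. Ferrari, I. Tzouanas (2026). Ergodic mean-field games of singular control with regime-switching. \emph{SIAM J. Control Optim.} 64. arXiv:2307.12012.

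\bibitem[El Karoui and Meziou(2008)]{EKM} N. El Karoui, A. Meziou (2008). Max-plus decomposition of supermartingales and convex order. Application to American options and portfolio insurance. \emph{Ann. Probab.} 36, 647--697.

\bibitem[Ferrari(2015)]{Ferrari} G. Ferrari (2015). On an integral equation for the free-boundary of stochastic, irreversible investment problems. \emph{Ann. Appl. Probab.} 25, 150--176.

\bibitem[Ferrari et al.(2026)]{FLRS} G. Ferrari, J. Lempa, N. Rodosthenous, H. Saarinen (2026). Stationary ergodic mean-field games of constrained singular controls. arXiv:2610.13544.

\bibitem[Ferrari and Tzouanas(2025)]{FT} G. Ferrari, I. Tzouanas (2025). Stationary mean-field games of singular control under Knightian uncertainty. arXiv:2505.08317.

\bibitem[Guo et al.(2005)]{GMM} X. Guo, J. Miao, E. Morellec (2005). Irreversible investment with regime shifts. \emph{J. Econom. Theory} 122, 37--59.

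\bibitem[He et al.(2023)]{HTZ} X. He, X. Tan, J. Zou (2023). A mean-field version of Bank--El Karoui's representation of stochastic processes. arXiv:2302.03300.

\bibitem[H\"ofer(2026)]{Hofer} F. H\"ofer (2026). Convergence of potential mean-field games via Lyapunov methods. arXiv:2604.17639.

\bibitem[Ivanovs(2010)]{Ivanovs} J. Ivanovs (2010). Markov-modulated Brownian motion with two reflecting barriers. \emph{J. Appl. Probab.} 47. arXiv:1003.4107.

\bibitem[Light and Weintraub(2022)]{LW} B. Light, G.Y. Weintraub (2022). Mean field equilibrium: uniqueness, existence, and comparative statics. \emph{Oper. Res.} 70. arXiv:1903.02273.

\bibitem[Rheinboldt(1970)]{Rheinboldt} W.C. Rheinboldt (1970). On M-functions and their application to nonlinear Gauss--Seidel iterations and to network flows. \emph{J. Math. Anal. Appl.} 32, 274--307.

\bibitem[Riedel and Su(2011)]{RS} F. Riedel, X. Su (2011). On irreversible investment. \emph{Finance Stoch.} 15, 607--633.

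\bibitem[Thompson(1963)]{Thompson} A.C. Thompson (1963). On certain contraction mappings in a partially ordered vector space. \emph{Proc. Amer. Math. Soc.} 14, 438--443.

\end{thebibliography}

\end{document}
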